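\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Age of Information in Relay-Assisted Systems:\\ A Short Derivation of the Stationary Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the slotted status updating system of Zhang and Xu, in which Bernoulli updates reach a destination over independent erasure links, either directly or through a relay. Those authors found the stationary distribution of the age of information (AoI) for three relays: bufferless with preemption, bufferless without preemption, and with one replaceable waiting packet. Their proof solves the balance equations of two- and three-dimensional Markov chains and then sums the solutions. We give a short proof that needs neither step. For all three relays, the AoI distribution satisfies the same first-order scalar recursion, and the input of this recursion is obtained by following one packet. We assume that at least one route to the destination has positive success probability. We recover the three closed forms wherever their denominators are nonzero, and give a finite sum for the remaining parameter values.
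\end{abstract}

\section{Introduction}

A remote monitor is useful only while its picture of the source is recent. The age of information (AoI), which is the time since the newest received update was generated, measures this requirement \cite{KYG}. Its stationary distribution gives both the mean age and the probability that a freshness deadline is missed.

For single-server queues, a general formula for this distribution was obtained in \cite{Inoue}, and discrete-time queues were treated in \cite{Kosta}. Lossy line networks were analyzed in \cite{Ayan}. For a source helped by a relay, the mean AoI of two relaying protocols was computed in \cite{Li}. Zhang and Xu \cite{ZX} determined the whole distribution in a relay-assisted system under three relay policies. Their main result consists of Theorems 3, 6 and 9 of \cite{ZX}. To prove it, they find the joint stationary law of the AoI and the ages of all stored packets, and then take a marginal. These calculations fill five appendices. We know of no other derivation for this model.

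In this paper we prove the same three theorems without the joint law. Let $M$ be the age of the packet that the relay is transmitting, or the AoI itself if the relay is empty. After one slot, the AoI $\Delta$ becomes $1$, $\Delta+1$ or $M+1$, with probabilities that depend on neither the state nor the policy. A scalar recursion therefore converts the law of $M$ into the law of $\Delta$. The event $M=n$ concerns the fate of a single packet during $n$ slots, and its probability can be written down directly.

The ingredients have precedents. The variable $M$ comes from the fake updates of Yates and Kaul \cite{YK,Yates}, in which an idle preemptive server resends its last packet. We use it only for bookkeeping, so it also serves when there is no preemption. Passing an age distribution across one erasure link is the basic step of \cite{Ayan}. Following a tagged packet is a standard device; see \cite{AU} for a recent use. Cao \cite{Cao} also avoids the joint law of the stored timestamps, for first-come first-served queues with blocking. Finally, the sequences in our Lemma~\ref{lem:buffer} already occur in Appendix D of \cite{ZX}, where they are extracted from the balance equations. The distributions themselves are due to \cite{ZX}, and our contribution is the shorter proof.

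Section II describes the model and proves the recursion. Section III treats the two bufferless relays, and Section IV treats the relay with a buffer. Moments and comparisons follow in Sections V and VI, and Section VII concludes. Appendix A checks that our constants equal those printed in \cite{ZX}. Appendix B, which the main proof does not use, obtains the joint laws by the same method.

\section{System Model and the Basic Recursion}

In each slot the source generates a packet with probability $p$ and sends it once, to the destination and the relay together. The source--destination, source--relay and relay--destination links succeed with probabilities $P_1$, $P_2$ and $P_3$. All these events are independent, within a slot and across slots, and each transmission takes one slot. Every slot is thus of one of three types:
\begin{itemize}
\item \emph{direct}, with probability $a=pP_1$: a new packet reaches the destination;
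\item \emph{relay}, with probability $\eta=p(1-P_1)P_2$: a new packet reaches only the relay;
\item \emph{silent}, with probability $\delta=1-a-\eta$: neither node receives a packet from the source.
\end{itemize}
Independently of its type, a slot is \emph{open} with probability $\mu=P_3$, meaning that the relay--destination link works. Otherwise it is \emph{closed}. We write
\[
q=1-\mu,\qquad \rho=1-a=\delta+\eta,\qquad x=\rho q,\qquad y=\delta q .
\]
So $x$ is the probability of a closed non-direct slot, and $y$ is that of a closed silent slot. Note that
\begin{equation}\label{eq:id}
\delta-x=\rho\mu-\eta,\qquad x-y=\eta q .
\end{equation}

The state at the end of a slot is $(n,m,l)$. Here $n$ is the AoI, $m$ is the age of the packet in service at the relay, and $l$ is the age of the buffered packet. An absent packet is recorded as $0$, and a packet has age $1$ at the end of the slot in which it is generated. A direct slot empties the relay. The policies differ only when a relay slot begins with the relay busy:
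\begin{itemize}
\item P (no buffer, preemption): the new packet goes into service.
\item NP (no buffer, no preemption): the new packet is rejected.
\item B (buffer of size 1): any buffered packet is discarded. The new packet goes into service if the slot is open, and into the buffer if it is closed.
\end{itemize}
Table~\ref{tab} lists the transitions. They are those of Tables II, IV and VI of \cite{ZX}.

\begin{table}[ht]
\caption{State transitions. Here $l^+=l+1$ for $l\ge1$, and $0^+=0$. Under P and NP, always $l=0$.}
\label{tab}
\centering
\begin{tabular}{c|c|c|c|c}
\hline
State & Slot & Next state, P & Next state, NP & Next state, B\\
\hline
any & direct & \multicolumn{3}{c}{$(1,0,0)$}\\
\hline
$(n,0,0)$ & silent & \multicolumn{3}{c}{$(n+1,0,0)$}\\
 & relay & \multicolumn{3}{c}{$(n+1,1,0)$}\\
\hline
$(n,m,l)$, $m\ge1$ & silent, closed & \multicolumn{3}{c}{$(n+1,m+1,l^+)$}\\
 & silent, open & \multicolumn{3}{c}{$(m+1,l^+,0)$}\\
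\cline{3-5}
 & relay, closed & $(n+1,1,0)$ & $(n+1,m+1,0)$ & $(n+1,m+1,1)$\\
 & relay, open & $(m+1,1,0)$ & $(m+1,0,0)$ & $(m+1,1,0)$\\
\hline
\end{tabular}
\end{table}

Throughout we assume $a+\eta\mu>0$, since otherwise no update can travel from source to destination. Then $\delta,x,y<1$. Each chain has exactly one stationary distribution, because one fixed state is hit from every state within three slots with probability bounded away from zero. If $a>0$, a direct slot leads to $(1,0,0)$. If $a=0$, three open relay slots lead through $(2,0,0)$ under NP, and through $(2,1,0)$ under P and B.

We run the chain in steady state, with slots indexed by the integers. The type and openness of a slot are independent of the past. We use the conventions $0^0=1$ and $kw^{k-1}=0$ for $k=0$.

Let $\Delta$ be the AoI. Define $M$ to be the age of the packet in service if the relay is busy, and $M=\Delta$ if it is empty. For $n\ge1$ put
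\[
f_n=\Pr\{\Delta=n\},\qquad g_n=\Pr\{M=n\}=e_n+t_n,
\]
where $e_n=\Pr\{M=n,\text{ relay empty}\}$ and $t_n=\Pr\{M=n,\text{ relay busy}\}$.

\begin{Lemma}\label{lem:rec}
Under each of the three policies,
\begin{equation}\label{eq:rec}
f_1=a,\qquad f_{n+1}-xf_n=\rho\mu\, g_n\qquad(n\ge1).
\end{equation}
\end{Lemma}

\begin{proof}
By Table~\ref{tab}, the next AoI is $1$ after a direct slot, $\Delta+1$ after a closed non-direct slot, and $M+1$ after an open non-direct slot. These cases have probabilities $a$, $x$ and $\rho\mu$, independently of $(\Delta,M)$. The next AoI has the same law as $\Delta$.
\end{proof}

Given $g$, the recursion \eqref{eq:rec} has exactly one solution. We solve it term by term with the identity
\begin{equation}\label{eq:rule}
F_n=(\alpha n+\gamma)w^{n-1}\quad\Longrightarrow\quad
F_{n+1}-xF_n=\big[(w-x)(\alpha n+\gamma)+\alpha w\big]w^{n-1}.
\end{equation}
A multiple of $x^{n-1}$ contributes nothing to $f_{n+1}-xf_n$, and its coefficient is fixed by $f_1=a$.

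\section{Age of Information When the Relay Has No Buffer}

\subsection{The packet in service can be preempted}

\begin{Theorem}[{\cite[Theorem 3]{ZX}}]\label{thm:P}
Under policy P, if $\delta\ne x$, then for $n\ge1$
\begin{equation}\label{eq:P}
f_n=c\,\delta^{n-1}+(a-c)x^{n-1},\qquad\text{where}\quad c=\frac{\rho\mu(1-\delta)}{\delta-x}.
\end{equation}
\end{Theorem}

\begin{proof}
By Table~\ref{tab}, a silent slot increases $M$ by one, and every other slot resets it to $1$. Hence $g_n=(1-\delta)\delta^{n-1}$. By \eqref{eq:rule}, the sequence \eqref{eq:P} solves \eqref{eq:rec}.
\end{proof}

\subsection{The packet in service cannot be preempted}

From now on we \emph{tag} the packet generated in slot $0$, if there is one, and observe the system at the end of slot $k\ge0$. The tagged packet is then the only possible packet of age $k+1$. Thus $t_{k+1}$ is the probability that it is in service. Likewise, $e_{k+1}$ is the probability that it is the newest delivered packet and the relay is empty.

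\begin{Theorem}[{\cite[Theorem 6]{ZX}}]\label{thm:NP}
Under policy NP, if $\delta\ne x$, then for $n\ge1$
\begin{equation}\label{eq:NP}
f_n=\Big(\beta_1+\frac{\eta\beta_1}{\delta-x}\Big)\delta^{n-1}
+\Big(\beta_2-\frac{\eta\beta_1}{\delta-x}\Big)x^{n-1}
+\eta\beta_2(n-1)x^{n-2},
\end{equation}
where
\[
S_0=\frac{1-x}{1-x+\eta},\qquad \beta_2=\frac{S_0\eta\rho\mu}{x-\delta},\qquad \beta_1=a-\beta_2 .
\]
\end{Theorem}

\begin{proof}
In one slot, an empty relay becomes busy with probability $\eta$, and a busy relay becomes empty with probability $1-x$. So the relay is empty with probability $S_0$, and the tagged packet enters service with probability $S_0\eta$. It stays there exactly as long as the slots are closed and non-direct. Hence $t_{k+1}=S_0\eta x^k$.

For $e_{k+1}$, the tagged packet must be delivered, either directly in slot $0$ or by the relay in some slot $j\le k$, and all later slots must be silent. Hence
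\begin{equation}\label{eq:eNP}
e_{k+1}=a\delta^k+S_0\eta\sum_{j=1}^{k}x^{j-1}\rho\mu\,\delta^{k-j}
=\beta_1\delta^k+\beta_2x^k .
\end{equation}
By \eqref{eq:id}, $\rho\mu(\beta_2+S_0\eta)=\beta_2(\rho\mu+x-\delta)=\eta\beta_2$. Therefore
\[
\rho\mu\, g_n=\rho\mu\beta_1\delta^{n-1}+\eta\beta_2x^{n-1}.
\]
Substituted into $f_{n+1}-xf_n$, the three terms of \eqref{eq:NP} give $\rho\mu\beta_1\delta^{n-1}$, $0$ and $\eta\beta_2x^{n-1}$. At $n=1$, \eqref{eq:NP} equals $\beta_1+\beta_2=a$. So it solves \eqref{eq:rec}.
\end{proof}

\section{Age of Information When the Relay Has a Buffer of Size 1}

Under policy B, let $b$ be the stationary probability that the relay is busy, and put
\[
\widetilde S=(1-b)\eta+b\rho\mu .
\]

\begin{Lemma}\label{lem:buffer}
Under policy B, for $k\ge0$,
\begin{align}
t_{k+1}&=\widetilde S x^k-b\delta\mu\, y^k,\label{eq:t}\\
e_{k+1}&=(1-\delta)\delta^k-(\eta+b\eta\mu k)y^k.\label{eq:e}
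\end{align}
Moreover,
\begin{equation}\label{eq:b}
b=\frac{\eta(1-y)}{(1-y)^2-\eta\mu y}.
\end{equation}
\end{Lemma}

\begin{proof}
The tagged packet enters the buffer when slot $0$ is a closed relay slot that begins with the relay busy. This has probability $v=b\eta q=b(x-y)$. It enters service at once with probability $\eta-v$.

A buffered packet waits in a closed silent slot, moves into service in an open silent slot, and is discarded in any other slot. A packet in service stays there with probability $x$ per slot. Summing over the slot $j$ of the move gives
\[
t_{k+1}=(\eta-v)x^k+v\sum_{j=1}^{k}y^{j-1}\delta\mu\,x^{k-j}
=(\eta-v)x^k+b\delta\mu(x^k-y^k).
\]
Since $\eta-v+b\delta\mu=\widetilde S$, this is \eqref{eq:t}.

The packet of the latest non-silent slot cannot have been discarded. Either it is still at the relay, or it has been delivered and the relay is empty. So the event defining $e_{k+1}$ says that slot $0$ is non-silent, slots $1,\dots,k$ are silent, and the tagged packet has been delivered. The first two conditions have probability $(1-\delta)\delta^k$. Under them, delivery fails in exactly two disjoint cases:
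\begin{itemize}
\item slot $0$ is a relay slot and none of the slots $1,\dots,k$ is open;
\item the tagged packet enters the buffer and exactly one of these slots is open.
\end{itemize}
Subtracting these cases gives
\[
e_{k+1}=(1-\delta)\delta^k-\eta y^k-vk\,\delta\mu\,y^{k-1},
\]
which is \eqref{eq:e} because $v\delta=b\eta y$.

Finally, summing \eqref{eq:e} over $k\ge0$ gives
\[
1-b=1-\frac{\eta}{1-y}-\frac{b\eta\mu y}{(1-y)^2},
\]
that is, $b[(1-y)^2-\eta\mu y]=\eta(1-y)$. The bracket is nonzero: this equation shows it if $\eta>0$, and it is clear if $\eta=0$. This proves \eqref{eq:b}.
\end{proof}

\begin{Theorem}[{\cite[Theorem 9]{ZX}}]\label{thm:B}
Under policy B, if $\delta\ne x$ and $\eta q\ne0$, then for $n\ge1$
\begin{equation}\label{eq:B}
f_n=c\,\delta^{n-1}
+\Big(\frac{\mu\widetilde S}{q}\,n-c_1\Big)x^{n-1}
+\Big(\frac{b\rho\mu^2}{q}\,n+c_2\Big)y^{n-1},
\end{equation}
where $c$ is given in \eqref{eq:P} and
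\[
c_2=\frac{\rho\mu[\eta+b\mu(2\delta-\eta)]}{\eta q},\qquad
c_1=c-a+c_2+\frac{\mu\widetilde S+b\rho\mu^2}{q}.
\]
\end{Theorem}

\begin{proof}
Adding \eqref{eq:t} and \eqref{eq:e} at $k=n-1$ gives
\begin{equation}\label{eq:gB}
g_n=(1-\delta)\delta^{n-1}+\widetilde Sx^{n-1}
-\big[\eta+b\mu(\delta-\eta)+b\eta\mu n\big]y^{n-1}.
\end{equation}
Apply \eqref{eq:rule} to the three terms of \eqref{eq:B}. The first gives $\rho\mu(1-\delta)\delta^{n-1}$, and the second gives $\rho\mu\widetilde Sx^{n-1}$. Since $y-x=-\eta q$, the third gives
\[
\big[-b\eta\rho\mu^2n-\eta qc_2+b\rho\mu^2\delta\big]y^{n-1}
=-\rho\mu\big[\eta+b\mu(\delta-\eta)+b\eta\mu n\big]y^{n-1}.
\]
The total is $\rho\mu g_n$, and the choice of $c_1$ makes $f_1=a$. So \eqref{eq:B} solves \eqref{eq:rec}.
\end{proof}

\begin{Remark}
The parameter values excluded in Theorems~\ref{thm:P}--\ref{thm:B} also make a denominator vanish in the corresponding formula of \cite{ZX}. At these values the distribution is still given by Lemma~\ref{lem:rec}, in the form
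\[
f_n=ax^{n-1}+\rho\mu\sum_{j=1}^{n-1}x^{n-1-j}g_j .
\]
Indeed, our expressions for $g$ require only $a+\eta\mu>0$, provided the finite sum in \eqref{eq:eNP} is left unevaluated.
\end{Remark}

\section{Moments and Comparison of the Policies}

\begin{Corollary}\label{cor:mom}
Under each policy,
\[
\mathbb E[\Delta]=\frac{1+\rho\mu\,\mathbb E[M]}{1-x},\qquad
\mathbb E[\Delta^2]=\frac{2\mathbb E[\Delta]-1+\rho\mu\,\mathbb E[M^2]}{1-x}.
\]
The mean of $M$ is
\[
\mathbb E[M]=
\begin{cases}
\dfrac1{1-\delta} & \text{under P},\\[2ex]
\dfrac{\beta_1}{(1-\delta)^2}+\dfrac{\beta_2+S_0\eta}{(1-x)^2} & \text{under NP, if }\delta\ne x,\\[2ex]
\dfrac1{1-\delta}+\dfrac{\widetilde S}{(1-x)^2}-\dfrac{\eta+b\delta\mu}{(1-y)^2}-\dfrac{2b\eta\mu y}{(1-y)^3} & \text{under B}.
\end{cases}
\]
\end{Corollary}

\begin{proof}
The sequences $g$ and $f$ decay geometrically, so all moments are finite. Multiply \eqref{eq:rec} by $n^r$ and sum over $n$ to get
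$\mathbb E[(\Delta-1)^r]=x\,\mathbb E[\Delta^r]+\rho\mu\,\mathbb E[M^r]$ for $r=1,2$.
The values of $\mathbb E[M]$ follow from $\sum_n nw^{n-1}=(1-w)^{-2}$ and $\sum_n n(n-1)w^{n-1}=2w(1-w)^{-3}$.
\end{proof}

The numerical results of \cite{ZX} indicate that the relay lowers the mean AoI and that policy P lowers it most. The recursion gives the corresponding inequalities for every tail probability. They are in the spirit of the optimality of preemption in networks with exponential links \cite{BSS}.

\begin{Corollary}
Let $\Delta^{\rm P}$ be the stationary AoI under P, and let $\Delta$ be the stationary AoI under NP or B. Then for $n\ge0$
\[
\Pr\{\Delta^{\rm P}>n\}\le\Pr\{\Delta>n\}\le\rho^n .
\]
For $a>0$, the upper bound is the tail of the stationary AoI without a relay.
\end{Corollary}

\begin{proof}
The three cases in the proof of Lemma~\ref{lem:rec} give
\[
\Pr\{\Delta>n+1\}=x\Pr\{\Delta>n\}+\rho\mu\Pr\{M>n\}.
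\]
If the last $n$ slots are silent, then $M>n$. So $\Pr\{M>n\}\ge\delta^n$, with equality under P, and the first inequality follows by induction on $n$. For the second, $\Delta>n$ requires that none of the last $n$ slots is direct. Without a relay this condition is also sufficient.
\end{proof}

\section{Numerical Examples}

Take $p=2/5$, $P_1=1/4$ and $P_2=P_3=1/3$, as in \cite{ZX}. Then $a=\eta=1/10$, $x=3/5$, $y=8/15$, $S_0=4/5$ and $b=7/30$. Corollary~\ref{cor:mom} gives mean ages of $6.25$ under P, about $6.318$ under B, and $6.4375$ under NP. Without the relay the mean is $10$.

The order of B and NP depends on the parameters. For $p=1$, $P_1=0$, $P_2=1/2$ and $P_3=1/10$, the same formulas give $12$ under P, about $20.63$ under B, and about $20.33$ under NP.

\section{Conclusion}

The three stationary AoI distributions of \cite{ZX} solve one first-order recursion. The relay policy enters that recursion only through the law of $M$. This law is geometric under preemption, and under the other two policies it follows from the possible histories of one packet.

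\appendices

\section{Agreement With the Printed Constants}

Three constants are written in a longer form in \cite{ZX}. In our notation they read
\begin{align*}
\xi&=\frac{a+\eta\mu}{q}-\frac{\mu(1-\delta)\delta}{q(\delta-x)},\qquad
S=\frac{a(1-y)^2+\delta\eta\mu^2}{(1-\delta)[(1-y)^2-\eta\mu y]},\\
c_1'&=\frac{\eta(aq+\delta\mu)}{q(\delta-x)}
+\frac{\mu[\delta(\eta+\rho\mu)(1-S)+\rho\widetilde S]}{\eta q}.
\end{align*}
We show that $\xi=a-c$, $S=1-b$ and $c_1'=c_1$. All other coefficients then agree by substitution. We use the identity
\begin{equation}\label{eq:split}
\frac{\delta}{q(\delta-x)}=\frac1q+\frac{\rho}{\delta-x}.
\end{equation}

First, \eqref{eq:split} and $1-\delta=a+\eta$ give $\xi=[a+\eta\mu-\mu(a+\eta)]/q-c=a-c$.

Next, note that $(1-\delta)q+\mu=1-y$ and $y+\delta\mu=\delta$. So the denominator of $S$ minus its numerator is
\[
\eta\big[(1-y)^2-\delta\mu\big((1-\delta)q+\mu\big)\big]=\eta(1-y)(1-\delta).
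\]
By \eqref{eq:b}, this gives $1-S=b$.

Finally, \eqref{eq:id} gives $c-a=\eta(a+\rho\mu)/(\delta-x)$. By \eqref{eq:split}, the first term of $c_1'$ is therefore $c-a+\eta\mu/q$. In the second term, write $\rho\widetilde S=\delta\widetilde S+\eta\widetilde S$ and use $(\eta+\rho\mu)b+\widetilde S=\eta+2b\rho\mu$. The result is
\[
c_1'=c-a+\frac{\mu[\rho\eta+2b\delta\rho\mu+\eta\widetilde S]}{\eta q}=c_1 .
\]

\section{The Joint Stationary Distributions}

The joint laws $\pi_{(n,m,l)}$, which are the subject of Theorems 2, 5 and 8 of \cite{ZX}, also follow by tagging a packet. Under every policy $\pi_{(n,0,0)}=e_n$. Under P we have $t_n=\eta y^{n-1}$, so $e_n=(1-\delta)\delta^{n-1}-\eta y^{n-1}$.

Now let $n>m\ge1$ and $k=n-m$. Observe the system at the end of slot $m-1$. For the state to be $(n,m,l)$, the tagged packet must be in service, and the destination must hold a packet whose age was $k$ at the end of slot $-1$.

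Under P, slot $0$ must be a relay slot, and the next $m-1$ slots must be closed and silent. At the end of slot $-1$ we need $\Delta=k$ if slot $0$ is closed, and $M=k$ if it is open. Hence
\[
\pi_{(n,m,0)}=\eta(qf_k+\mu g_k)y^{m-1}.
\]

Under NP, slot $0$ must be a relay slot that begins in state $(k,0,0)$, and the next $m-1$ slots must be closed and non-direct. Hence
\[
\pi_{(n,m,0)}=\eta e_kx^{m-1}.
\]

Under B, any packet in service before slot $0$ is delivered by the time the tagged packet enters service. So the condition is $M=k$ at the end of slot $-1$. Jointly with this condition, the tagged packet enters service at once with probability $\eta(e_k+\mu t_k)$, and enters the buffer with probability $\eta qt_k$. For $l=0$, the next $m-1$ slots must be silent, with none open in the first case and exactly one open in the second. Hence
\[
\pi_{(n,m,0)}=\eta(e_k+m\mu t_k)y^{m-1}.
\]
For $1\le l<m$, the tagged packet must be in service at the end of slot $i=m-l-1$. One closed relay slot and $l-1$ closed silent slots must follow. The sum that proved \eqref{eq:t} now gives
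\[
\pi_{(n,m,l)}=\big[\eta(e_k+\mu t_k)x^{i}+\delta\mu t_k(x^{i}-y^{i})\big]\,\eta q\,y^{l-1}.
\]

\end{document}
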